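# SHORT PROOFS OF TWO CORRECTED THEOREMS ON BEHAVIOR STRATEGY SOLUTIONS IN FINITE ZERO-SUM EXTENDED GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two theorems carry the 1970 report of Utgoff and Kashyap on finite, two-person, zero-sum extended games. Theorem 1 asserts that fictitious play in behavior strategies converges under perfect recall. Theorem 4 asserts that an equilibrium among a player's separate decisions is optimal to within the player's "recall-sensitivity."

Both statements are false as printed. A counterexample to each is given, and each is then corrected and proved from first principles.

In Theorem 1, the recursion must keep the weights prescribed by Kuhn's transformation. With these restored, the full conclusion holds for every finite zero-sum game of perfect recall, every starting point and every resolution of ties, with error $O(1/\log n)$ after $n$ repetitions. The proof is one summation by parts followed by Hilbert's inequality. It does not use Robinson's theorem, and it yields the convergence of simultaneous fictitious play in matrix games as a special case.

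In Theorem 4, each player needs a correction term for information sets of probability zero. The corrected bound follows from one telescoping identity, and none of its coefficients can be lowered. It is the printed bound whenever the two terms vanish, in particular when every information set is reached.

# CHAPTER 1. INTRODUCTION

## 1.1 General Problem

A behavior strategy is usually far cheaper to store than a mixed strategy. Utgoff and Kashyap [1], cited below as UK, therefore ask how a nearly max-min behavior strategy can be found directly. They give two answers.

(i) With perfect recall, repeatedly average best replies at each information set (UK Theorem 1, section 5.7).

(ii) Without perfect recall, find a pair of strategies that cannot be improved at any single stage, and bound the remaining loss by the effect of the forgotten information (UK Theorem 4, section 6.4.2).

We give short, self-contained proofs of both answers, after making the corrections they require.

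## 1.2 Why the Statements Must Be Corrected

UK derive their recursion by treating Kuhn's transformation as linear (their Appendix A, Note 7). It is a ratio of linear functions, and the derivation loses a weight. Our Note 1 gives a game with three choices per player in which the unweighted recursion fails, even when best replies are found by dynamic programming. We prove the theorem for the recursion that the transformation actually produces.

The proof of UK Theorem 4 passes, between (B5.4) and (B5.5), from a bound on a weighted average to a bound on every term. Terms of weight zero escape such an argument. Our Note 2 shows that the theorem itself fails for this reason. We keep its hypotheses and supply the missing terms.

## 1.3 Earlier Work

Fictitious play is due to Brown [2], and its convergence to Robinson [3]. The correctly weighted extended form appears in Heinrich, Lanctot and Silver [4]. Like UK, they use the equivalence of mixed and behavior strategies (Kuhn [5]) and inherit convergence from the matrix case. The difficulty in Theorem 1 is thus Robinson's theorem, for which we know two earlier methods of proof.

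(i) Robinson uses induction on the size of the matrix. She treats separately the time intervals in which every pure strategy is at some moment a best reply, and the intervals in which one can be deleted.

(ii) Harris [6] and Hofbauer and Sorin [7] study a differential inclusion. They differentiate the duality gap along its solutions and then transfer the result to discrete time by an approximation argument.

We use the same duality gap, and the antisymmetry that drives method (ii). Hilbert's inequality lets us exploit that antisymmetry in a finite sum, so neither an induction on games nor a continuous-time limit is needed. We have not found this use of the inequality elsewhere.

The identity used for Theorem 4 is not new. It is the performance difference identity of Kakade and Langford [8], written on a game tree. Its perfect-recall consequence is the one-shot deviation principle; see Hendon, Jacobsen and Sloth [9]. Lanctot et al. [10] and Kroer and Sandholm [11] bound the cost of imperfect recall under structural assumptions on the merged information sets. The weakness of stage-by-stage equilibria at unreached information sets is also well known; see Berker et al. [12, Example 15].

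## 1.4 Organization of the Argument

(1) Chapter 2 fixes the notation.

(2) Chapter 3 states and proves the corrected Theorem 1, which we call Theorem A.

(3) Chapter 4 states the corrected Theorem 4, which we call Theorem B.

(4) Appendix A contains the counterexamples. Appendix B proves Theorem B and, for completeness, Hilbert's inequality.

## 1.5 Contributions

We offer:

(i) a direct proof that weighted fictitious play converges in finite zero-sum games of perfect recall;

(ii) a sharp, corrected recall-sensitivity bound, whose proof replaces the sixteen numbered steps of UK section B5 by one identity and one estimate; and

(iii) counterexamples to the two printed statements.

No lemma of UK is assumed, and neither the minimax theorem nor any fixed point theorem is used.

# CHAPTER 2. GAMES AND STRATEGIES

## 2.1 Notation and Conventions

The game is a finite tree whose moves belong to the protagonist, the antagonist or nature. A play $W$ pays $h(W)$ to the protagonist and $-h(W)$ to the antagonist. Each player's moves are partitioned into information sets, and no play meets an information set twice.

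A player has *perfect recall* if all the moves in any one of its information sets are preceded by the same sequence of its own information sets and choices. As in UK, the antagonist uses its complete information collection scheme and so has perfect recall. The protagonist's partition is given by a fixed scheme $R$.

A behavior strategy $X$ assigns to each of its player's information sets $I$ a distribution $X(I)$, with probabilities $X(a\mid I)$, on the alternatives there. We write $X$ for strategies of the protagonist and $Y$ for those of the antagonist. Let $X[W]$, $Y[W]$ and $c[W]$ be the products of the probabilities contributed along $W$ by the protagonist, the antagonist and nature. The expected return is

$$H(X,Y)=\sum_W c[W]\,h(W)\,X[W]\,Y[W]. \tag{2.1}$$

Put $L=\sum_W c[W]\,|h(W)|$, so that $|H|\le L$.

A behavior strategy can be played by making all of its random choices in advance, so it is a mixture of pure strategies. Hence a best reply has the same value among pure, behavior and mixed strategies.

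## 2.2 Solution Strategies

**Definition 1.** The *quality* of a strategy $X$ is $Q(X)=\min_Y H(X,Y)$. We call $X$ an *$\epsilon$-$R$-solution* if $Q(X)\ge Q(Z)-\epsilon$ for every pure, mixed or behavior strategy $Z$ on $R$.

**Property 1.** If $\max_{X'}H(X',Y)-Q(X)\le\epsilon$ for some $Y$, then $X$ is an $\epsilon$-$R$-solution.

*Proof.* Every $Z$ satisfies $Q(Z)\le H(Z,Y)\le\max_{X'}H(X',Y)$. ∎

# CHAPTER 3. FICTITIOUS PLAY ON PERFECT-RECALL INFORMATION COLLECTION SCHEMES

## 3.0 Introduction

Both players have perfect recall throughout this chapter. We describe the algorithm, state the one inequality that we need, and prove convergence.

## 3.1 The Algorithm

For a behavior strategy $B$, let $B[I]$ be the product of its probabilities on the way to its player's information set $I$. By perfect recall, this does not depend on which move of $I$ is reached.

**Definition 2.** *Weighted fictitious play* starts from arbitrary behavior strategies $X_1=B_1$ and $Y_1=C_1$. For $n\ge2$, choose any $B_n$ maximizing $H(\cdot,Y_{n-1})$ and any $C_n$ minimizing $H(X_{n-1},\cdot)$. Set

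$$X_n(a\mid I)=\frac{\sum_{j\le n}B_j[I]\,B_j(a\mid I)}{\sum_{j\le n}B_j[I]}, \tag{3.1}$$

with $X_n(I)$ arbitrary if the denominator is zero. Form $Y_n$ from the $C_j$ in the same way.

For pure $B_j$, formula (3.1) is Kuhn's transformation, UK (5.8), applied to their uniform mixture. It requires only one running total for each alternative of each information set. The recursion printed in UK Theorem 1 is (3.1) with every weight $B_j[I]$ replaced by 1.

**Property 2.** For all $X$ and $Y$,

$$nH(X_n,Y)=\sum_{j\le n}H(B_j,Y),\qquad nH(X,Y_n)=\sum_{j\le n}H(X,C_j).$$

*Proof.* Let $(I_1,a_1),\dots,(I_k,a_k)$ be the protagonist's information sets and choices along a play $W$. Put $t_m=\sum_{j\le n}\prod_{l\le m}B_j(a_l\mid I_l)$, so that $t_0=n$. By (3.1), $t_m=t_{m-1}X_n(a_m\mid I_m)$, and this remains true when $t_{m-1}=0$. Hence $nX_n[W]=t_k=\sum_{j\le n}B_j[W]$. Substitute in (2.1). The antagonist's case is identical. ∎

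## 3.2 Hilbert's Inequality

**Theorem (Hilbert–Schur; see [13]).** For real numbers $u_1,\dots,u_m$ and $w_1,\dots,w_m$,

$$\Big|\sum_{i\ne j}\frac{u_iw_j}{i-j}\Big|\le\pi\Big(\sum_i u_i^2\Big)^{1/2}\Big(\sum_j w_j^2\Big)^{1/2}.$$

The classical short proof is recalled in Appendix B.

Take $u_i=B_i[W]$ and $w_j=C_j[W]$, which lie in $[0,1]$, and sum over plays using (2.1). For any two sequences of strategies we obtain

$$\sum_{\substack{i,j\le m\\ i\ne j}}\frac{H(B_i,C_j)}{i-j}\le\pi Lm. \tag{3.2}$$

Bounding the terms one at a time would give only order $m\log m$. The logarithm saved in (3.2) is what forces convergence.

## 3.3 Convergence of the Algorithm

**Theorem A.** In a finite two-person zero-sum game of perfect recall, every run of weighted fictitious play satisfies

$$\max_X H(X,Y_n)-Q(X_n)\le\frac{2\pi L}{1+\frac12+\dots+\frac1n}\qquad(n\ge1).$$

Consequently, for each $\epsilon>0$, the strategy $X_n$ is an $\epsilon$-$R$-solution for all $n\ge e^{2\pi L/\epsilon}$.

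*Proof.* Put $G_0=0$ and

$$G_n=\max_X\sum_{j\le n}H(X,C_j)-\min_Y\sum_{j\le n}H(B_j,Y).$$

By Property 2, the quantity to be bounded is $G_n/n$. Write

$$d_j=G_j-G_{j-1},\qquad s_{ij}=H(B_i,C_j)-H(B_j,C_i),$$

and note that $d_j\le2L$.

Fix $i\ge2$. Inserting $X=B_i$ and $Y=C_i$ in the definition of $G_r$ gives $G_r\ge\sum_{j\le r}s_{ij}$. Equality holds for $r=i-1$, because $B_i$ and $C_i$ are best replies. Subtracting, we get

$$\sum_{r<j<i}d_j\le\sum_{r<j<i}s_{ij}\qquad(0\le r\le i-2).$$

The weights $1/(i-j)$, for $1\le j<i$, are positive and increasing in $j$. They are therefore a nonnegative combination of the indicators of the ranges $r<j<i$, and so

$$\sum_{j<i}\frac{d_j}{i-j}\le\sum_{j<i}\frac{s_{ij}}{i-j}. \tag{3.3}$$

Sum (3.3) over $2\le i\le n+1$. On the left, the terms with $i-j=k$ add up to $G_{n+1-k}/k$. On the right, the two halves of $s_{ij}$ supply the terms of (3.2) below and above the diagonal. Thus

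$$\sum_{k=1}^n\frac{G_{n+1-k}}{k}\le\sum_{\substack{i,j\le n+1\\ i\ne j}}\frac{H(B_i,C_j)}{i-j}\le\pi L(n+1).$$

Since $G_n\le G_{n+1-k}+2L(k-1)$, it follows that

$$G_n\sum_{k=1}^n\frac1k\le\pi L(n+1)+2L(n-1)\le2\pi Ln.$$

The last assertion follows from Property 1 and $\sum_{k\le n}1/k>\ln n$. ∎

## 3.4 Summary

Theorem A gives the whole conclusion of UK Theorem 1 for the corrected recursion. When each player has a single information set, all weights equal 1. The theorem is then the Brown–Robinson theorem in the form quoted in UK section 5.4.

The rate is a by-product. For a fixed $m\times m'$ matrix, Robinson's method gives the eventually better rate $O(n^{-1/(m+m'-2)})$ (Shapiro [14]). No single positive exponent serves for all games, even when best replies are unique (Abernethy, Lazarsfeld and Wibisono [15]).

# CHAPTER 4. EQUILIBRIUM POINTS ON MORE GENERAL INFORMATION COLLECTION SCHEMES

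## 4.0 Introduction

The protagonist may now forget. As in UK Chapter 6, each player's information sets are divided into successive *stages*, and every play meets one set of each stage.

A pair $(X^*,Y^*)$ is an *entity-behavior equilibrium point* if neither player gains by changing its strategy at one stage only. We ask how much can be gained by changing all stages together.

## 4.1 Recall-Sensitivity

Fix a pair $(X^*,Y^*)$ and put $H^*=H(X^*,Y^*)$. Let $v(z)$ be the expected payoff when this pair is followed from the node $z$ onward, and let $za$ be the node reached from $z$ by alternative $a$. For a distribution $\mu$ on the moves of a protagonist's information set $I$, and a distribution $\xi$ on its alternatives, put

$$v(\mu,\xi)=\sum_{z\in I}\sum_a\mu(z)\,\xi(a)\,v(za).$$

Write $P_X$ for probability under $(X,Y^*)$. The conditional distributions that the protagonist can produce on $I$ form the set

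$$M(I)=\{P_X(\cdot\mid I):P_X(I)>0\}.$$

Information sets with $M(I)$ empty never occur against $Y^*$ and are disregarded.

**Definition 3.** Let

$$\delta(I)=2\sup_{\xi}\ \sup_{\mu,\mu'\in M(I)}\big[v(\mu,\xi)-v(\mu',\xi)\big].$$

The protagonist's *recall-sensitivity* about the pair is $rs=\sum_k\max_{I\text{ in stage }k}\delta(I)$.

This is UK Definition 22: the earlier stages determine $\mu$, the current stage determines $\xi$, and the later stages follow $X^*$. The first stage contributes zero. That definition does not say how to condition on events of probability zero, and we have omitted them. Any convention that gives them values can only increase $rs$, so Theorem B holds under every such convention.

## 4.2 Dormant Information Sets

**Definition 4.** The *local regret* at $I$ is

$$\gamma(I)=\inf_{\mu\in M(I)}\ \max_\xi\big[v(\mu,\xi)-v(\mu,X^*(I))\big]\ge0.$$

Call $I$ *dormant* if $P_{X^*}(I)=0$ although $M(I)$ is not empty. Let $D^p$ be the largest, over all plays, of the sum of $\gamma(I)$ over the dormant sets on that play. Define $D^a$ for the antagonist by exchanging the players and negating the payoff.

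Thus $D^p=0$ if there are no dormant sets. It is also zero if, at each dormant set, $X^*(I)$ is optimal for at least one $\mu\in M(I)$.

## 4.3 A Sufficient Condition for Behavior Strategy $\epsilon$-$R$-Solutions

**Theorem B.** Let $(X^*,Y^*)$ be an entity-behavior equilibrium point about which $rs<\epsilon$. Then

$$H^*-D^a\le Q(X^*)\le H^*\le\max_XH(X,Y^*)\le H^*+rs+D^p. \tag{4.1}$$

In particular, if $D^p=D^a=0$, then

$$Q(X^*)=H^*\le\max_XH(X,Y^*)<H^*+\epsilon. \tag{4.2}$$

The proof is in Appendix B. Property 1 then gives the following.

**Corollary.** Under the hypotheses of Theorem B, $X^*$ is an $(\epsilon+D^p+D^a)$-$R$-solution.

## 4.4 Summary

Theorem B has the hypotheses of UK Theorem 4, and (4.2) is that theorem's printed conclusion. We obtain it whenever every information set has positive probability under the pair, and also whenever the dormant sets are played without local regret. Notes 2 and 3 show that none of $D^a$, $D^p$ and $rs$ can be given a smaller coefficient in (4.1).

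# LIST OF REFERENCES

1. Utgoff, V. A., and Kashyap, R. L., "On Behavior Strategy Solutions in Finite Extended Decision Processes," TR-EE 70-24, Purdue University, 1970.
2. Brown, G. W., "Iterative Solution of Games by Fictitious Play," *Activity Analysis of Production and Allocation*, Wiley, 1951, pp. 374–376.
3. Robinson, J., "An Iterative Method of Solving a Game," *Annals of Mathematics* 54, 1951, pp. 296–301.
4. Heinrich, J., Lanctot, M., and Silver, D., "Fictitious Self-Play in Extensive-Form Games," *ICML*, PMLR 37, 2015, pp. 805–813.
5. Kuhn, H. W., "Extensive Games and the Problem of Information," *Contributions to the Theory of Games II*, Princeton, 1953, pp. 193–216.
6. Harris, C., "On the Rate of Convergence of Continuous-Time Fictitious Play," *Games and Economic Behavior* 22, 1998, pp. 238–259.
7. Hofbauer, J., and Sorin, S., "Best Response Dynamics for Continuous Zero-Sum Games," *Discrete and Continuous Dynamical Systems B* 6, 2006, pp. 215–224.
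8. Kakade, S., and Langford, J., "Approximately Optimal Approximate Reinforcement Learning," *ICML*, 2002.
9. Hendon, E., Jacobsen, H. J., and Sloth, B., "The One-Shot-Deviation Principle for Sequential Rationality," *Games and Economic Behavior* 12, 1996, pp. 274–282.
10. Lanctot, M., Gibson, R., Burch, N., Zinkevich, M., and Bowling, M., "No-Regret Learning in Extensive-Form Games with Imperfect Recall," arXiv:1205.0622, 2012.
11. Kroer, C., and Sandholm, T., "Imperfect-Recall Abstractions with Bounds in Games," arXiv:1409.3302.
12. Berker, R. E., Tewolde, E., Anagnostides, I., Sandholm, T., and Conitzer, V., "The Value of Recall in Extensive-Form Games," arXiv:2412.19659, 2024.
13. Hardy, G. H., Littlewood, J. E., and Pólya, G., *Inequalities*, 2nd ed., Cambridge, 1952.
14. Shapiro, H. N., "Note on a Computation Method in the Theory of Games," *Communications on Pure and Applied Mathematics* 11, 1958, pp. 587–593.
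15. Abernethy, J., Lazarsfeld, J., and Wibisono, A., "Arbitrarily Slow Polynomial Convergence of Fictitious Play," arXiv:2610.08768, 2026.

# APPENDIX A. NOTES

In these examples, moves with a single alternative may be inserted so that all plays have the same stages, as UK assume.

## 1. A Game in Which the Unweighted Recursion Fails

Each player secretly selects 1, 2 or 3 in two moves. It first decides whether to reject 1, and after a rejection it chooses between 2 and 3. Both players have perfect recall. The payoff matrix is

$$A=\begin{pmatrix}0&1&-2\\-1&0&4\\2&-4&0\end{pmatrix}.$$

A behavior strategy is a pair $(p,q)$, where $p$ is the probability of rejecting 1 and $q$ is the probability of then choosing 3. It induces the mixture $x=(1-p,\ p(1-q),\ pq)$. Since $A$ is skew-symmetric, either player's returns against $x$ are the entries of $u=Ax$. They satisfy

$$u_2-u_1=7pq-1,\qquad u_2-u_3=7p-3,\qquad 4u_1+2u_2+u_3=0. \tag{A.1}$$

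The quality of $(p,q)$ is $-\max_i u_i$. By (A.1) it is at most zero, and it equals zero exactly at $(3/7,1/3)$.

Start both players at any common strategy and let them resolve ties alike, so that their strategies remain equal. The recursion printed in UK Theorem 1 reads

$$(p_{n+1},q_{n+1})=\frac{n(p_n,q_n)+(\alpha_n,\beta_n)}{n+1},$$

where $(\alpha_n,\beta_n)\in\{0,1\}^2$ is a best reply to $(p_n,q_n)$. The selection 2 is represented only by $(1,0)$.

Suppose that the printed theorem holds. The qualities then tend to zero, so by compactness $(p_n,q_n)\to(3/7,1/3)$. This has two consequences:

(i) there is an $n_0$ such that $p_n<n/(2n+1)$ for all $n\ge n_0$; and

(ii) the reply $(1,0)$ is used infinitely often, because $p_n-q_n$ has a positive limit.

Take $n\ge n_0$ at which $(1,0)$ is used. By (A.1), $p_n\ge3/7$ and $p_nq_n\ge1/7$. The update gives $p_{n+1}>p_n$ and

$$p_{n+1}q_{n+1}-p_nq_n=\frac{q_n\,\big(n-(2n+1)p_n\big)}{(n+1)^2}>0.$$

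By (A.1), $(1,0)$ is the only best reply at the next repetition. By induction it is used forever, so $p_n\to1$, a contradiction.

The argument applies to every common rule for selecting best replies, including dynamic programming.

## 2. A Game in Which the Printed Recall-Sensitivity Theorem Fails

All choices are observed.

(i) The protagonist chooses Stop, which pays 1, or Go.

(ii) After Go, the antagonist chooses Out, which pays 2, or In.

(iii) After In, the antagonist chooses Left, which pays 2, or Right, which pays 0.

The pair (Go; Out, Left) has $H^*=2$. No change at a single stage benefits the player who makes it. Also $rs=0$ under any convention, because the protagonist has only one stage. Yet $Q(\text{Go})=0$, while $Q(\text{Stop})=1$. This contradicts UK Theorem 4 and both corollaries in their section 6.4.2.

Here $D^a=2$, so the first inequality of (4.1) is an equality.

Now delete move (i), negate the payoffs, and give the two remaining moves to the protagonist. At (Out, Left) we have $H^*=-2$, $rs=0$ and $D^p=2$, and the best return is 0. The last inequality of (4.1) is then an equality.

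## 3. A Game in Which the Recall-Sensitivity Bound Is Attained

The antagonist has no choices. The protagonist first chooses $a$ or $b$.

(i) After $a$, nature with probability $1/2$ ends the game with payoff $-1$. Otherwise play passes to a move $z$, whose two alternatives both pay 1.

(ii) After $b$, play passes to a move $z'$, whose first alternative pays 0 and whose second pays 2.

The moves $z$ and $z'$ form one information set of the protagonist. The strategy ($a$, first) is an entity-behavior equilibrium point with $H^*=0$, no dormant sets, and $rs=2$. The strategy ($b$, second) earns $2=H^*+rs$.

# APPENDIX B. PROOFS

## 1. Proof of Hilbert's Inequality (Section 3.2)

This argument goes back to Toeplitz. Here $\mathrm i$ denotes the imaginary unit. Put $U(\theta)=\sum_j u_je^{\mathrm ij\theta}$ and $V(\theta)=\sum_k w_ke^{\mathrm ik\theta}$. For each integer $l\ne0$, integration by parts gives $\int_0^{2\pi}(\pi-\theta)\sin l\theta\,d\theta=2\pi/l$. Hence

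$$\sum_{j\ne k}\frac{u_jw_k}{j-k}=\frac1{2\pi}\int_0^{2\pi}(\pi-\theta)\,\operatorname{Im}\big(U(\theta)\overline{V(\theta)}\big)\,d\theta.$$

Now use $|\pi-\theta|\le\pi$ and the Cauchy–Schwarz inequality. The mean values of $|U|^2$ and $|V|^2$ are $\sum u_j^2$ and $\sum w_k^2$. ∎

## 2. Proof of Theorem B (Section 4.3)

Along any play $W$, the increments $v(za)-v(z)$ add up to $h(W)-H^*$. Take expectations under $(X,Y^*)$. At a move of nature or of the antagonist, the increment has conditional mean zero. At a protagonist's move $z\in I$, its conditional mean is $\sum_a\big(X(a\mid I)-X^*(a\mid I)\big)v(za)$. Writing $\mu_I=P_X(\cdot\mid I)$, we obtain

$$H(X,Y^*)-H^*=\sum_{I:\,P_X(I)>0}P_X(I)\,\big[v(\mu_I,X(I))-v(\mu_I,X^*(I))\big]. \tag{B.1}$$

Replacing $\mu_I$ by any other member of $M(I)$ changes each of the two terms in the bracket by at most $\delta(I)/2$. The bracket is therefore at most $\delta(I)+\gamma(I)$, and

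$$H(X,Y^*)-H^*\le\sum_WP_X(W)\sum_{I\text{ on }W}\big(\delta(I)+\gamma(I)\big). \tag{B.2}$$

Suppose $P_{X^*}(I)>0$, and apply (B.1) to the strategies that differ from $X^*$ only at $I$. Only the term for $I$ remains, and its $P_X(I)$ and $\mu_I$ are those of $X^*$. The equilibrium condition makes this term nonpositive for every choice of $X(I)$. Hence $\gamma(I)=0$.

Only dormant sets, then, contribute local regret to (B.2). Since a play meets one set of each stage, every inner sum is at most $rs+D^p$. This proves the last inequality of (4.1).

Apply the same argument to the antagonist. By perfect recall, its own choices contribute a common factor to the probabilities of all moves in one of its information sets, and this factor cancels on conditioning. Each of its nonempty sets $M(I)$ is thus a single point, so each $\delta(I)$ is zero. Therefore $H^*-H(X^*,Y)\le D^a$ for every $Y$, which is the first inequality of (4.1).

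The two middle inequalities hold by definition, and (4.2) follows from (4.1) and $rs<\epsilon$. ∎
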